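# A short proof of Penot's theorem on natural and variational compositions in reflexive spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A:X\to Y$ be a continuous linear map between reflexive Banach spaces and let $M:Y\rightrightarrows Y^*$ be maximal monotone. Penot proved that if the natural closure of $A^TMA$ is maximal monotone, then it equals the natural, the variational and the natural variational compositions of $M$ with $A$. We give a short, self-contained proof. Its main step averages a single inequality by means of Mazur's theorem and yields norm convergence directly. It needs no a priori bound, weak cluster point, renorming or sum theorem. Two examples show that neither the reflexivity of $X$ nor the continuity of $A$ can be dropped.

**Key words:** Mazur's theorem, monotone operator, natural closure, natural composition, variational composition.

**Mathematics Subject Classification:** 47H05

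## 1 Introduction

Since $A^TMA$ may fail to be maximal monotone when $M$ is, several substitutes for it have been proposed. The variational composition of Pennanen-Revalski-Théra [11], modelled on the variational sum of Attouch-Baillon-Théra [2], is a limit of compositions with Yosida regularizations of $M$. The natural composition of Penot [13] uses nearby points of the graph of $M$ instead. The main comparison result of [13], its Theorem 36, states that these constructions agree when the natural closure of $A^TMA$ is maximal monotone. This is the theorem we reprove, for all the weights allowed in [13].

We take $X$ and $Y$ reflexive and $A$ continuous, as in [11]. The statement in [13] does not spell out the conditions on $X$ and $A$. However, its proof uses them, and we show in section 5 that the conclusion can fail without either one.

The difficulty lies in passing from a weak approximation by points of $A^TMA$ to a norm approximation by points of the regularized compositions. Penot, adapting [11], uses Attouch's resolvent criterion for graph convergence [1]. He bounds the resolvents and extracts a weak cluster point. He identifies this point through the maximality of a sum, and then recovers norm convergence from a second estimate and the Kadec-Klee property.

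The closest later work we know is that of García-Lassonde [8]; see also [4], [9]. For the usual duality mapping, [8, Theorem 5.2] shows that the variational composition extends $A^TMA$ and is representable by a lower semicontinuous convex function. Such an operator is naturally closed, so the difficult inclusion follows in that case. This route has two parts. The extension property comes from García's theorem on variational sums [7] and a reduction of compositions to sums. Representability comes from the maximality of the regularized compositions, an a priori bound, weak cluster points and the conjugate of the Fitzpatrick function of the limit.

We replace both parts by one averaging step (Proposition 7). The inequality comparing a regularized composition with a point $(w,w^*)$ of $A^TMA$ is affine in the triple $(w,w^*,\langle w^*,w\rangle)$, so it survives convex combinations of such triples. Natural convergence is exactly weak convergence of the triples. Mazur's theorem then turns the inequality into a norm estimate.

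The remaining ingredients are known, and we prove them in full. The inequalities of Lemma 6 come from [11, Lemma 5] and [13, Propositions 11 and 35]. The inclusion solved in Lemma 5, centered at the point to be approximated, is the one used in [8]; a related quadratic estimate appears in [9, Theorem 2.2]. Convexifying the coupling along a graph is an idea from the theory of representative functions ([5], [6], [12]).

Section 2 contains the definitions, section 3 the classical existence result, and section 4 the proof of the theorem. We assume only elementary convex analysis, the Hahn-Banach separation theorem and its corollary, Mazur's theorem: a convex subset of a normed space has the same weak and norm closures.

## 2 The natural closure and the generalized compositions

In sections 2 to 4, $X$ and $Y$ are real reflexive Banach spaces, $A:X\to Y$ is linear and continuous with transpose $A^T$, and $M:Y\rightrightarrows Y^*$ is maximal monotone. Operators are identified with their graphs, and we write
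$$S:=A^TMA.$$

**Definition 1** *A net $((x_i,x_i^*))$ of $X\times X^*$ converges naturally to $(x,x^*)$ if $x_i\to x$ weakly, $x_i^*\to x^*$ in the weak-star topology and $\langle x_i^*,x_i\rangle\to\langle x^*,x\rangle$. The natural closure $\overline E$ of a set $E\subset X\times X^*$ consists of the natural limits of nets of $E$.*

The monotone polar of $E$ is
$$E^0:=\{(x,x^*):\ \langle x^*-w^*,x-w\rangle\ge0\ \text{ for all }(w,w^*)\in E\},$$
and $E$ is maximal monotone if and only if $E=E^0$. Expanding $\langle x^*-w^*,x-w\rangle$ shows that it is naturally continuous in each of the two pairs when the other is fixed. Hence
$$E^0=(\overline E)^0. \tag{1}$$

**Definition 2** *A pair $(x,x^*)$ belongs to the natural composition $S_{nat}$ if there are nets $(x_i)$ in $X$ and $((y_i,y_i^*))$ in $M$ such that*
$$(x_i,A^Ty_i^*)\to(x,x^*)\ \text{naturally},\qquad \|Ax_i-y_i\|\to0,\qquad \langle y_i^*,Ax_i-y_i\rangle\to0 .$$

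Fix a weight, that is, a continuous increasing function $h:\mathbb R_+\to\mathbb R_+$ with $h(0)=0$ and $h(r)\to\infty$ as $r\to\infty$. The continuous convex function $j(e):=\int_0^{\|e\|}h(r)\,dr$ on $Y$ has as its subdifferential the duality mapping
$$J(e)=\{y^*\in Y^*:\ \langle y^*,e\rangle=\|y^*\|\,\|e\|,\ \ \|y^*\|=h(\|e\|)\}.$$
We write $J_X:=\partial(\frac12\|\cdot\|^2)$ for the usual duality mapping of $X$.

For $t>0$ put $M_t:=(M^{-1}+tJ^{-1})^{-1}$ and $S_t:=A^TM_tA$. Thus $(u,u^*)\in S_t$ if and only if there are $y,e\in Y$ and $y^*\in Y^*$ with
$$Au=y+te,\qquad y^*\in M(y)\cap J(e),\qquad u^*=A^Ty^*. \tag{2}$$

**Definition 3** *The variational composition $S_v$ is the set of norm limits, as $t\to0_+$, of families $((x_t,x_t^*))_{t>0}$ with $(x_t,x_t^*)\in S_t$. The natural variational composition $S_{nv}$ is the set of natural limits of such families.*

In [13] the space $Y$ is renormed so that $M_t$ is single-valued, and these are then the definitions given there. We use only the description (2), so the norms may be arbitrary.

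## 3 Solving the regularized inclusion

Like the earlier proofs, ours needs a form of the classical surjectivity theorem of Minty, Browder and Rockafellar ([3], [14]). For completeness we include its proof, by the method of Simons-Zălinescu [15] and Martínez-Legaz [10].

**Lemma 4** *Let $Z$ be a reflexive Banach space and let $N:Z\rightrightarrows Z^*$ be maximal monotone. Let $\psi:Z\to\mathbb R$ be convex and continuous, with $\psi(z)/\|z\|\to\infty$ as $\|z\|\to\infty$. Then $-p^*\in\partial\psi(p)$ for some $(p,p^*)\in N$.*

**Proof.** By the growth condition, the conjugate $\psi^*$ is finite and continuous. Let $(z,z^*,s)$ be a convex combination, with weights $\lambda_k$, of triples $(z_k,z_k^*,\langle z_k^*,z_k\rangle)$, where $(z_k,z_k^*)\in N$. Then
$$s-\langle z^*,z\rangle=\tfrac12\sum_{k,l}\lambda_k\lambda_l\langle z_k^*-z_l^*,z_k-z_l\rangle\ge0,$$
so $s\ge-\psi(z)-\psi^*(-z^*)$ by Fenchel's inequality.

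Separate the set of these combinations from the strict hypograph of this continuous concave function. The function is finite everywhere, so the hyperplane is not vertical. We obtain $(p,p^*)\in Z\times Z^*$ and $\alpha\in\mathbb R$ such that
$$\begin{aligned}
\langle p^*,z\rangle+\langle z^*,p\rangle+\alpha&\le\langle z^*,z\rangle&&\text{on }N,\\
\langle p^*,z\rangle+\langle z^*,p\rangle+\alpha&\ge-\psi(z)-\psi^*(-z^*)&&\text{on }Z\times Z^*.
\end{aligned}$$
The second line gives $\alpha\ge\psi^*(-p^*)+\psi(p)$. The first then gives, for all $(z,z^*)\in N$,
$$\langle z^*-p^*,z-p\rangle\ge\psi(p)+\psi^*(-p^*)+\langle p^*,p\rangle\ge0 .$$
By maximality $(p,p^*)\in N$. Taking $(z,z^*)=(p,p^*)$ shows that the middle term vanishes, which means $-p^*\in\partial\psi(p)$. □

**Lemma 5** *For every $(x,x^*)\in X\times X^*$ and $t>0$ there is $(x_t,x_t^*)\in S_t$ with $x^*-x_t^*\in J_X(x_t-x)$.*

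**Proof.** On $Z:=X\times Y$ let $N(u,y):=\{-x^*\}\times M(y)$. This monotone operator is maximal: if $((u,y),(u^*,y^*))\in N^0$, varying the free first variable of $N$ forces $u^*=-x^*$, and then $(y,y^*)\in M^0=M$. Set
$$\psi(u,y):=\tfrac12\|d\|^2+t\,j(e),\qquad\text{where }d:=u-x,\quad e:=t^{-1}(Au-y).$$
Since $(u,y)\mapsto(d,e)$ is an affine homeomorphism of $Z$, the function $\psi$ satisfies the assumptions of Lemma 4. Its subgradients at $(u,y)$ are the pairs $(d^*+A^Ty^*,-y^*)$ with $d^*\in J_X(d)$ and $y^*\in J(e)$.

Lemma 4 therefore provides a point $(u,y)$ and elements $d^*\in J_X(d)$, $y^*\in M(y)\cap J(e)$ with $x^*=d^*+A^Ty^*$. By (2), we may take $(x_t,x_t^*):=(u,A^Ty^*)$. □

## 4 Comparison of the compositions

**Lemma 6** *Let $(w,w^*)\in S$, say $w^*=A^Tz^*$ with $z^*\in M(Aw)$. Then*
$$\langle A^Ty^*-w^*,u-w\rangle\ge\langle y^*-z^*,Au-y\rangle\qquad\text{for all }u\in X,\ (y,y^*)\in M. \tag{3}$$
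*Moreover, there is a constant $c\ge0$, depending only on $z^*$ and $h$, such that*
$$\langle u^*-w^*,u-w\rangle\ge-ct\qquad\text{for all }t>0,\ (u,u^*)\in S_t. \tag{4}$$

**Proof.** The left side of (3) minus the right side is $\langle y^*-z^*,y-Aw\rangle$, which is nonnegative because $M$ is monotone.

Choose $\rho$ with $h(\rho)\ge\|z^*\|$ and put $c:=\rho\|z^*\|$. When (2) holds, the right side of (3) is
$$t\langle y^*-z^*,e\rangle\ge t\|e\|\,\big(h(\|e\|)-\|z^*\|\big).$$
This is nonnegative if $\|e\|\ge\rho$, and at least $-ct$ otherwise. □

We come to the averaging step.

**Proposition 7** *One has $\overline S\subset S_v$.*

**Proof.** Let $(x,x^*)\in\overline S$ and take $(x_t,x_t^*)\in S_t$ as in Lemma 5. The vectors $d_t:=x_t-x$ and $d_t^*:=x^*-x_t^*$ have the same norm $r_t$, and $\langle d_t^*,d_t\rangle=r_t^2$. We must show that $r_t\to0$.

To each $(w,w^*)\in S$ attach the triple
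$$(a,a^*,s):=\big(x-w,\ x^*-w^*,\ \langle x^*-w^*,x-w\rangle\big)\in X\times X^*\times\mathbb R .$$
Inequality (4) at $(x_t,x_t^*)$ reads $\langle a^*-d_t^*,a+d_t\rangle\ge-ct$, that is,
$$r_t^2\le\langle a^*,d_t\rangle-\langle d_t^*,a\rangle+s+ct\qquad\text{for all }t>0. \tag{5}$$
The right side is linear in $(a,a^*,s,c)$. So every finite convex combination of the triples also satisfies (5), with some constant $c$ independent of $t$.

Since $(x,x^*)\in\overline S$ and $X$ is reflexive, the origin lies in the weak closure of the set of triples. Given $\varepsilon>0$, Mazur's theorem yields a convex combination with $\|a\|+\|a^*\|\le\varepsilon$ and $s\le\varepsilon^2$. For this combination, (5) gives $r_t^2\le\varepsilon r_t+\varepsilon^2+ct$. As $2\varepsilon r_t\le\varepsilon^2+r_t^2$, we get
$$r_t^2\le3\varepsilon^2+2ct\qquad\text{for all }t>0 .$$
Letting $t\to0_+$ and then $\varepsilon\to0_+$ shows that $r_t\to0$. □

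The last assertion of the next statement is [13, Theorem 36].

**Theorem 8** *Let $X,Y$ be reflexive Banach spaces, let $A:X\to Y$ be linear and continuous, let $M:Y\rightrightarrows Y^*$ be maximal monotone and let $S=A^TMA$. For every weight $h$,*
$$\overline S\subset S_v\subset S_{nv}\subset(\overline S)^0\qquad\text{and}\qquad\overline S\subset S_{nat}\subset(\overline S)^0 .$$
*In particular, if $\overline{A^TMA}$ is maximal monotone, then*
$$(A^TMA)_{nv}=(A^TMA)_v=(A^TMA)_{nat}=\overline{A^TMA}.$$

**Proof.** Proposition 7 gives $\overline S\subset S_v$. Norm convergence implies natural convergence, so $S_v\subset S_{nv}$. The choice $y_i=Ax_i$ in Definition 2 gives $\overline S\subset S_{nat}$.

Let $(w,w^*)\in S$. If $(x,x^*)\in S_{nv}$, pass to the natural limit in (4). If $(x,x^*)\in S_{nat}$, pass to the limit in (3) with $(u,y,y^*)=(x_i,y_i,y_i^*)$; the right side tends to $0$ by Definition 2. In both cases $\langle x^*-w^*,x-w\rangle\ge0$. Thus $S_{nv}$ and $S_{nat}$ are contained in $S^0$, which equals $(\overline S)^0$ by (1).

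If $\overline S$ is maximal monotone, then $(\overline S)^0=\overline S$ and all the inclusions are equalities. □

## 5 The role of the assumptions

The natural composition is defined in [13] for any Banach space $X$ and any closed, densely defined linear map $A$. The following examples show that the equalities of Theorem 8 extend in neither direction. In both we take $h(r)=r$.

**Example** ($X$ not reflexive). Let $A$ be the inclusion of $X=\ell^1$ into $Y=\ell^2$ and let $M:=\{0\}\times\ell^2$. Then $A^T$ is the inclusion of $\ell^2$ into $\ell^\infty$, and $S=\{0\}\times\ell^2$. Since $\ell^2$ is weak-star dense in $\ell^\infty$, we have $\overline S=\{0\}\times\ell^\infty$, which is maximal monotone. But every $S_t$ takes its values in $\ell^2$. Hence $S_v\subset\ell^1\times c_0$, and $S_v\ne\overline S$. □

**Example** ($A$ not continuous). Let $X=L^2(0,1)$ and $Y=X\times X$, both identified with their duals. Let $Au:=(u'',0)$ on $H_0^2(0,1)$. This map is closed and densely defined, and $A^T(a,g)=a''$ on $H^2(0,1)\times X$. Consider the closed subspace $L$ of $Y$ and its orthogonal complement, given by
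$$L=\{(a,a'):a\in H^1(0,1)\},\qquad L^\perp=\{(b',b):b\in H_0^1(0,1)\}.$$
The operator $M:=L^\perp\times L$ is maximal monotone. The relation $Au\in L^\perp$ forces $u=0$, and every element of $X$ is $a''$ for some $a\in H^2(0,1)$. So $S=\overline S=\{0\}\times X$ is maximal monotone.

Now let $(u,u^*)\in S_t$. By (2), there are $a\in H^2(0,1)$ and $b\in H_0^1(0,1)$ with
$$(u'',0)=(b',b)+t(a,a'),\qquad u^*=a''.$$
Then $a'=-b/t$ vanishes at both endpoints, so $\int_0^1u^*=0$. This condition passes to weak limits. Therefore the pair $(0,1)$ belongs to $S$ but not to $S_{nv}$. □

## References

[1] Attouch, H., *Variational convergence for functions and operators*, Pitman, London (1984).

[2] Attouch, H., Baillon, J.-B. and Théra, M., Variational sum of monotone operators, J. Convex Anal. 1 (1994), 1-29.

[3] Browder, F.E., Nonlinear maximal monotone operators in Banach space, Math. Ann. 175 (1968), 89-113.

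[4] Bueno, O., García, Y. and Marques Alves, M., Lower limits of type (D) monotone operators in general Banach spaces, arXiv:1412.6195.

[5] Burachik, R.S. and Svaiter, B.F., Maximal monotone operators, convex functions and a special family of enlargements, Set-Valued Anal. 10 (2002), 297-316.

[6] Fitzpatrick, S., Representing monotone operators by convex functions, Proc. Centre Math. Anal. Austral. Nat. Univ. 20 (1988), 59-65.

[7] García, Y., New properties of the variational sum of monotone operators, J. Convex Anal. 16 (2009), 767-778.

[8] García, Y. and Lassonde, M., Representable monotone operators and limits of sequences of maximal monotone operators, Set-Valued Var. Anal. 20 (2012), 61-73; numbering as in arXiv:1101.5574.

[9] García, Y. and Lassonde, M., Limits of maximal monotone operators driven by their representative functions, arXiv:1712.08931.

[10] Martínez-Legaz, J.E., Some generalizations of Rockafellar's surjectivity theorem, Pac. J. Optim. 4 (2008).

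[11] Pennanen, T., Revalski, J.P. and Théra, M., Variational composition of a monotone operator and a linear mapping with applications to elliptic PDEs with singular coefficients, J. Funct. Anal. 198 (2003), 84-105.

[12] Penot, J.-P., The relevance of convex analysis for the study of monotonicity, Nonlinear Anal. 58 (2004), 855-871.

[13] Penot, J.-P., Natural closures, natural compositions and natural sums of monotone operators, J. Math. Pures Appl. 89 (2008), 523-537.

[14] Rockafellar, R.T., On the maximality of sums of nonlinear monotone operators, Trans. Amer. Math. Soc. 149 (1970), 75-88.

[15] Simons, S. and Zălinescu, C., A new proof for Rockafellar's characterization of maximal monotone operators, Proc. Amer. Math. Soc. 132 (2004), 2969-2972.
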